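# ACCURACY PLATEAUS FORCE TURNOVER: SHARP LAWS FOR NESTED BEST-OF-N SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Enlarging a best-of-N pool repairs some wrong answers and corrupts some right ones. Both flows from $N$ to $M$ candidates are known to be asymptotic to $(1-N/M)\ell(1-\ell)$ when the probability of correctness has a limit $\ell\in(0,1)$ at the top of the score range. We show that convergence of the input's accuracy curve is sufficient for this law, and also necessary. We then find the worst-case error, with its exact leading constant, at finite widths. If accuracy stays within $\varepsilon$ of $\ell$ from width $N$ on, each flow divided by $1-N/M$ lies between $\ell(1-\ell)$ and

$$\ell(1-\ell)+\frac{\pi^4}{12}\,\frac{N(M-2N)}{M^2-1}\,\frac{\ell^2(1-\ell)^2}{\log^2(1/\varepsilon)},$$

up to $o(\log^{-2}(1/\varepsilon))$ uniformly in the widths. Neither endpoint can be improved. We also obtain the sharp modulus of continuity of the flows as functions of an arbitrary accuracy curve. The error changes sign at doubling, and doubling is the largest expansion for which the turnover ceiling of a homogeneous population holds for all populations.

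## 1 INTRODUCTION

When a best-of-N accuracy curve levels off, the selected answer need not have settled. On an input whose accuracy stays at 80%, each doubling of the pool corrupts the answer with probability 8% and repairs it with probability 8%. These numbers follow from the curve alone. For other expansions, such as one more candidate or a tenfold budget, it is less clear how much a nearly flat curve tells us.

Anonymous (2026, Theorem 1) proves a turnover law for all expansions, assuming that the probability of correctness converges pointwise as the score quantile tends to one. Sarkar and Baichoo (2026) need no such assumption, but obtain turnover exactly only at doubling, with upper bounds elsewhere. We ask for the weakest condition under which the full law holds, and for the best error bound that accuracies can supply.

Accuracy at a given width is a smooth average over score quantiles, so it damps rapid oscillations of correctness exponentially. Paired flows involve the event that one score exceeds another, and this sharp cutoff damps them only quadratically. Oscillations that move accuracy by $\varepsilon$ can therefore move turnover by order $\log^{-2}(1/\varepsilon)$. The effect cancels at doubling.

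Our contributions are threefold. First, an exact identity writes both flows in terms of two accuracies and one nonnegative remainder (Section 3). Second, we prove the turnover law under a necessary and sufficient condition, determine its sharp error, and extend the error bound to curves with no limit (Section 4). Third, we derive consequences for heterogeneous populations and compare best-of-N with other selection rules (Section 5). The longer proofs are in Appendices A–C.

## 2 NESTED WIDTHS AND THE QUANTILE MODEL

We use the model of Anonymous (2026). Fix an input. Its candidates are i.i.d., and each has a uniform score quantile, with ties broken by independent keys. A candidate at quantile $u$ is correct with probability $q(u)$. We call any measurable $q:[0,1]\to[0,1]$ a *profile*, and assume no regularity. Let $C_N$ be the correctness of the highest-scoring candidate among the first $N$. Its mean is the accuracy

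$$A_N=N\int_0^1u^{N-1}q(u)\,du. \tag{1}$$

**Paired flows.** For $M>N$ and $K=M-N$, repair is

$$g_{N,M}=\mathbb P(C_N=0,C_M=1)=NK\iint_{0<u<v<1}u^{N-1}v^{K-1}[1-q(u)]q(v)\,du\,dv. \tag{2}$$

Corruption, $h_{N,M}=\mathbb P(C_N=1,C_M=0)$, is obtained by replacing $q$ with $1-q$. Turnover is their sum. The letter $f$ stands for either flow, and $\tilde f_{N,M}=(M/K)f_{N,M}$ is the *normalized flow*. A constant profile $q\equiv\ell$ has $\tilde f_{N,M}=\kappa$, where throughout

$$\kappa=\ell(1-\ell).$$

**Real widths.** Equation (1) defines $A(t)$ for every real width $t>0$. Differentiating under the integral gives

$$|A'(t)|\le 1/t,\qquad |A''(t)|\le 2/t^2, \tag{3}$$

because each derivative is a difference of two terms lying between zero and the stated bound.

## 3 WHAT TWO ACCURACIES DETERMINE

Fix $N<M$. For a bounded function $p$ on $(0,1)$, define

$$a_p(v)=Nv^{-N}\int_0^vu^{N-1}p(u)\,du,\qquad b_p(v)=a_p(v)-a_p(1),\qquad \mathcal E[p]=M\int_0^1v^{M-1}b_p(v)^2\,dv.$$

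Thus $a_q(v)$ is the accuracy at width $N$ given that all quantiles lie below $v$. The map $p\mapsto b_p$ is linear and vanishes on constants.

**Proposition 1 (Exact flow decomposition).** *Write $A=A_N$ and $\Delta=A_M-A_N$. For every profile,*

$$\begin{aligned}
\tilde g_{N,M}&=A(1-A)+\Delta\Big[1-A+\frac NKA\Big]+\frac{M-2N}{2N}\,\mathcal E[q],\\
\tilde h_{N,M}&=A(1-A)-\Delta\Big[A+\frac NK(1-A)\Big]+\frac{M-2N}{2N}\,\mathcal E[q].
\end{aligned}\tag{4}$$

*Proof.* Let $F(v)=v^Na_q(v)$, so that $F'=Nv^{N-1}q$ and $0\le F\le v^N$. By (2) and integration by parts,

$$g_{N,M}=\frac KMA_M-\frac K{2N}\int_0^1v^{K-N}(F^2)'\,dv=\frac KMA_M-\frac K{2N}\Big[A^2+(2N-M)\int_0^1v^{M-1}a_q^2\,dv\Big]. \tag{5}$$

Another integration by parts gives $M\int_0^1v^{M-1}a_q\,dv=(MA-NA_M)/K=A-N\Delta/K$. Hence

$$M\int_0^1v^{M-1}a_q^2\,dv=A^2-2AN\Delta/K+\mathcal E[q].$$

Substitution into (5) proves the first line of (4). Replacing $q$ with $1-q$ proves the second. □

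At $M=2N$ the remainder drops out. We recover the identity $g_{N,2N}+h_{N,2N}=A_N(1-A_N)$ of Sarkar and Baichoo (2026), which is equivalent to

$$2g_{N,2N}=A_{2N}-A_N^2. \tag{6}$$

**Comparing two curves.** Call profiles $q$ and $q^\circ$ *$\varepsilon$-close from $N$* if $|A_n-A_n^\circ|\le\varepsilon$ for all integers $n\ge N$. For $0<\varepsilon<1$, set

$$L=\log\frac1\varepsilon,\qquad c_{N,M}=\frac{\pi^4}{12}\,\frac{N(M-2N)}{M^2-1},\qquad \theta=\frac{6(M^2-1)L^2}{\pi^4N^2}\big(\mathcal E[q]-\mathcal E[q^\circ]\big). \tag{7}$$

Note that $|c_{N,M}|\le\pi^4/12$.

**Proposition 2 (Reduction to the remainder).** *If $q$ and $q^\circ$ are $\varepsilon$-close from $N$, then for every $M>N$,*

$$\Big|\tilde f_{N,M}-\tilde f^\circ_{N,M}-\frac{c_{N,M}\,\theta}{L^2}\Big|\le6\sqrt\varepsilon. \tag{8}$$

*Proof.* Let $\delta_n=A_n-A_n^\circ$ for $n\ge N$. By (3), its second differences are at most $4/N^2$ in absolute value. Comparing one increment with the mean of $j$ consecutive increments gives

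$$|\delta_{n+1}-\delta_n|\le 2\varepsilon/j+2(j-1)/N^2.$$

For $j=\lceil N\sqrt\varepsilon\rceil$, this is at most $4\sqrt\varepsilon/N$. With $m=\max(1,N/K)$, it follows that $m|\Delta-\Delta^\circ|\le4\sqrt\varepsilon$. Also $m|\Delta|\le1$ by (3). Each bracket in (4) lies in $[0,m]$ and is $m$-Lipschitz in $A$. The first two terms of (4) therefore change by at most $2\varepsilon+4\sqrt\varepsilon$ in total. The last term changes by exactly $c_{N,M}\theta/L^2$. □

## 4 ACCURACY PLATEAUS AND THE SIZE OF TURNOVER

It remains to find the range of $\theta$. In the next two theorems, $\varepsilon$ is smaller than an absolute constant, and $\eta$ is a universal function with $\eta(\varepsilon)\to0$ as $\varepsilon\to0$. In particular, $\eta$ does not depend on the widths, the profiles, or $\ell$.

**Theorem 1 (Sharp turnover law).**

*(a) The three sequences $A_N$, $g_{N,2N}$ and $h_{N,2N}$ either all converge or all diverge. If $A_N\to\ell$, then*

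$$\sup_{M>N}\big|\tilde f_{N,M}-\ell(1-\ell)\big|\to0. \tag{9}$$

*(b) Let $\ell\in[0,1]$ and $N\ge1$, and suppose that $|A_n-\ell|\le\varepsilon$ for all $n\ge N$. For every $M>N$ there is a number $\theta$, common to both flows, such that*

$$\Big|\tilde f_{N,M}-\kappa-\frac{c_{N,M}\,\theta}{\log^2(1/\varepsilon)}\Big|\le6\sqrt\varepsilon,\qquad 0\le\theta\le\kappa^2+\eta(\varepsilon). \tag{10}$$

*(c) For every $\ell\in(0,1)$ and every such $\varepsilon$, there is a profile with $|A_n-\ell|\le\varepsilon$ for all $n\ge1$ for which (10) holds with $\theta\ge\kappa^2-\eta(\varepsilon)$ at every pair $N<M$.*

The constant profile has $\theta=0$, so both endpoints in (10) are sharp. For fixed widths with $M\ne2N$ and fixed $\ell\in(0,1)$, the largest possible value of $|\tilde f_{N,M}-\kappa|$ is therefore asymptotic to $|c_{N,M}|\kappa^2/\log^2(1/\varepsilon)$. Oscillations hidden from the accuracy curve lower turnover when $M<2N$ and raise it when $M>2N$.

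The proof uses the coordinate $u=\tanh^2(y/2)$. The accuracy constraint nearly removes all frequencies in $y$ below $2L/\pi$, and $\mathcal E[q]$ becomes a weighted mean square of a primitive of $q-\ell$. Under the constraint $0\le q\le1$, this mean square is largest for a square wave at the lowest remaining frequency.

**Corollary 1 (Polynomial accuracy, logarithmic turnover).** *Let $\beta>0$ and $\ell\in(0,1)$, and suppose that $|A_N-\ell|\le N^{-\beta+o(1)}$. If $M_N>N$ and $M_N/N\to\lambda\in[1,\infty)$, every limit point of $(\log N)^2(\tilde f_{N,M_N}-\kappa)$ lies in the closed interval between $0$ and*

$$\frac{\pi^4\kappa^2}{12\beta^2}\,\frac{\lambda-2}{\lambda^2}. \tag{11}$$

*For each $\beta$ and $\ell$, a single $\{0,1\}$-valued profile satisfies the hypothesis and has the limit (11) along all such sequences.*

This profile has no limit at $u=1$, so the theorem of Anonymous (2026) does not apply to it. It also shows that no polynomial rate for accuracy implies a polynomial rate for the flows when $\lambda\neq2$.

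The plateau assumption can be dropped altogether. Anonymous (2026) observes that the complete accuracy curve of one input determines its flows. The next result gives the sharp stability of that determination.

**Theorem 2 (Arbitrary accuracy curves).** *If two profiles are $\varepsilon$-close from $N$, then for every $M>N$,*

$$\big|\tilde f_{N,M}-\tilde f^\circ_{N,M}\big|\le\Big(\frac1{16}+\eta(\varepsilon)\Big)\frac{|c_{N,M}|}{\log^2(1/\varepsilon)}+6\sqrt\varepsilon. \tag{12}$$

*The constant $1/16$ cannot be lowered for any pair of widths with $M\ne2N$.*

**Accuracy rates without differentiability.** The earlier theorem also derives rates for accuracy from an expansion of $q'$. An integrated form of that hypothesis suffices. Suppose that $G(t)=\int_{1-t}^1(q-\ell)\,du\sim ct^{\beta+1}/(\beta+1)$ as $t\downarrow0$, with $c\ne0$ and $\beta>0$. For $N\ge2$, integration by parts gives

$$A_N-\ell=N(N-1)\int_0^1(1-t)^{N-2}G(t)\,dt,\qquad A_{N+1}-A_N=N\int_0^1(1-t)^{N-2}[2-(N+1)t]\,G(t)\,dt.$$

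Substitute $t=s/N$ and apply dominated convergence, using $|G(t)|=O(t^{\beta+1})$. The two expressions are asymptotic to $c\Gamma(\beta+1)N^{-\beta}$ and $-c\beta\Gamma(\beta+1)N^{-\beta-1}$. Together with (9), this recovers every conclusion of that theorem.

## 5 POPULATIONS AND OTHER SELECTION RULES

Now let the input $x$ be random, and let bars denote averages over $x$. When every profile has a pointwise limit and $\bar A_N\to\ell$, Anonymous (2026, Corollary 2) shows that the limiting normalized flows are at most $\ell(1-\ell)$. Without assumptions on individual inputs, this ceiling holds exactly up to doubling.

**Corollary 2 (Population threshold).**

*(a) If $A_N(x)\to\ell_x$ for almost every $x$, then $(M/K)\bar f_{N,M}\to\mathbb E_x[\ell_x(1-\ell_x)]$, uniformly over $M>N$.*

*(b) If only $\bar A_N\to\ell$, then $\limsup_N\max_{N<M\le2N}(M/K)\bar f_{N,M}\le\ell(1-\ell)$.*

*(c) For every $\ell\in(0,1)$ and $\lambda\in(2,\infty)$, some population has $\bar A_N=\ell$ at every width and $\liminf\,(M/K)\bar f_{N,M}>\ell(1-\ell)$ as $N\to\infty$ with $M/N\to\lambda$.*

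*Proof.* Part (a) follows from (9) by bounded convergence.

For $M\le2N$, equation (5) shows that $g$ is concave in $q$, and hence so is $h=g-\Delta$. By Jensen's inequality, each population flow is at most that of the mean profile $\bar q$. This profile has accuracy curve $\bar A_N$, so (9) gives (b).

For (c), take $q$ from Theorem 1(c), put $t=\min(\ell,1-\ell)$, and mix the profiles $\ell\pm t(q-\ell)$ equally. Their mean is $\ell$. Each is $\varepsilon$-close to the constant $\ell$ from width 1 and has remainder $t^2\mathcal E[q]$. By (8), for $M>2N$ the normalized flows are at least

$$\kappa+t^2c_{N,M}\{\kappa^2-\eta(\varepsilon)\}/L^2-6\sqrt\varepsilon.$$

Since $c_{N,M}$ has a positive limit, a sufficiently small fixed $\varepsilon$ proves the claim. □

Persistent turnover is not specific to pointwise scores. The following elementary bound covers self-consistency and any listwise judge that ignores candidate order.

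**Proposition 3 (Order-invariant selection).** *Suppose that each $C_n\in\{0,1\}$ is a symmetric function of the first $n$ i.i.d. candidates, tie keys included, and let $A_n=\mathbb EC_n$. Then*

$$\mathbb P(C_N\ne C_M)\ge(1-N/M)A_N(1-A_N),\qquad \mathbb P(C_N\ne C_{2N})\ge A_N(1-A_N).$$

*Proof.* Let $U$ be the mean correctness of the width-$N$ rule over all $N$-subsets of the first $M$ candidates. By symmetry, $\mathbb P(C_N\ne C_M)=\mathbb E|U-C_M|\ge\mathbb E[U(1-U)]$. The variance bound for U-statistics, $\operatorname{Var}U\le(N/M)\operatorname{Var}C_N$ (Hoeffding, 1948), gives the first claim.

At doubling, the correctness values on the two halves are independent and differ with probability $2A_N(1-A_N)$. When they differ, one of them differs from $C_{2N}$. Symmetry gives the second claim. □

On a plateau at $\ell\in(0,1)$, the turnover of best-of-N is thus asymptotically within a factor of two of the least possible among such rules. At doubling it is the least possible.

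## 6 RELATED WORK AND LIMITATIONS

Anonymous (2026) supplies the model, the integral (2), and the limit (9) under pointwise convergence of $q$. Its finite-budget bound involves $\sup_{u>t}|q(u)-\ell|$, which does not tend to zero for our extremal profiles. Sarkar and Baichoo (2026) prove $\mathbb P(C_N\ne C_M)\le A_N(1-A_N)$ for $M\le2N$, with equality at doubling. The second half of Proposition 3 uses their two-block argument. Yano et al. (2026) derive limits and rates for best-of-N accuracy from the tails of the score distributions, and our results convert such limits and rates into statements about turnover.

Logarithmic losses are familiar from Tauberian remainder theory (Freud, 1951; Korevaar, 2004) and from the Hausdorff moment problem (Gerth et al., 2021). Our analytic tools also have classical sources. The hyperbolic coordinate comes from the spectral theory of the Hilbert matrix. We use Hardy's coefficient inequality (Duren, 1970) and Hörmander's (1954) asymmetric form of Bohr's inequality. The auxiliary Lemma 1 adapts the comparison of distribution functions from approximation theory (Korneichuk, 1991) and the sine weight of Chernykh (1967).

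**Limitations.** The function $\eta$ comes from a compactness argument, so we give no numerical guarantee at moderate $\varepsilon$. Theorems 1 and 2 concern the curve of a single input and use all widths from $N$ on. All results assume i.i.d. candidates given the input. We do not determine the best constant in Proposition 3 away from doubling.

## 7 CONCLUSION

The turnover law holds exactly when accuracy converges. An accuracy tolerance of $\varepsilon$ determines the flows to order $\log^{-2}(1/\varepsilon)$, with an explicit optimal constant that vanishes at doubling. At other budget ratios, precise values of repair and corruption are better measured directly than inferred from the curve.

## A MEAN-SQUARE BOUNDS UNDER A SPECTRAL GAP

**Conventions.** Write $\hat k(\xi)=\int k(t)e^{-i\xi t}\,dt$. A *test kernel* is a Schwartz function $k$ with $\hat k\in C_c^\infty(-1,1)$. A function $F$ of polynomial growth *has the gap* if $\int kF=0$ for every test kernel. The letter $C$ denotes an absolute constant unless a dependence is indicated.

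For $\gamma\in(0,1)$, fix a real even test kernel $k_\gamma$ with $0\le\hat k_\gamma\le1$ and $\hat k_\gamma=1$ on $[-\gamma,\gamma]$. Put

$$J_\gamma(t)=\mathbf 1\{t>0\}-\int_{-\infty}^tk_\gamma,\qquad\text{so that}\qquad \hat J_\gamma(\xi)=\frac{1-\hat k_\gamma(\xi)}{i\xi}.$$

This function is odd and rapidly decreasing, and $(J_\gamma*F)'=F-k_\gamma*F$. If $F$ is bounded and has the gap, then $J_\gamma*F$ is a bounded primitive of $F$ with the gap. It is the only primitive with the gap, because nonzero constants do not have it. Consequently, a 1-Lipschitz function $R$ with the gap equals $J_{1/2}*R'$. Both $R$ and its first two primitives with the gap are then bounded by $C$.

**The extremal wave.** Let $\sigma$ be the even $2\pi$-periodic function equal to $1-\ell$ for $|t|<\pi\ell$ and to $-\ell$ on the rest of $[-\pi,\pi]$. It has mean zero. Let $\Lambda$ be the mean-zero periodic primitive of $-\sigma$, and $\Lambda_2$ that of $\Lambda$. For $0<\ell<1$, the function $\Lambda$ is a triangular wave of height $\pi\kappa$, positive on half of each period. Hence

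$$\frac1{2\pi}\int_0^{2\pi}\Lambda^2=\frac{\pi^2\kappa^2}3,\qquad \max\Lambda_2-\min\Lambda_2=\frac{\pi^2\kappa}2. \tag{13}$$

We use the second-order case of the theorem of Hörmander (1954): *if $0<\ell<1$ and $D$ is a bounded real function with the gap, with $D'$ Lipschitz and $\ell-1\le D''\le\ell$ almost everywhere, then $\min\Lambda_2\le D\le\max\Lambda_2$.*

**Lemma 1 (Two mean-square bounds).** *Let $R$ be real and 1-Lipschitz with the gap, let $D$ be its primitive with the gap, and let $I$ be an interval of length $T$.*

*(a) If $\ell\in[0,1]$ and $\ell-1\le R'\le\ell$, then $\int_IR^2\le\pi^2\kappa^2T/3+C$.*

*(b) For every $\gamma\in(0,1)$, we have $\int_I(|D|-R^2)\le\pi^2T/(48\gamma^2)+C_\gamma$.*

*Proof of (a).* If $\kappa=0$, then $R$ is monotone with a bounded primitive, so $R=0$. Otherwise, Hörmander's theorem and (13) show that $|\int R|\le\pi^2\kappa/2$ over every bounded interval.

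Consider a component $I'$ of $\{R\ne0\}$ contained in $I$. Let $m(t)$ be the measure of $\{|R|>t\}\cap I'$, and let $W(t)=\int_t^\infty m$. For $0\le t<t'<\max_{I'}|R|$, the function $|R|$ crosses the band $(t,t')$ in both directions. The slope bounds give

$$m(t)-m(t')\ge(t'-t)\Big(\frac1\ell+\frac1{1-\ell}\Big)=\frac{t'-t}\kappa.$$

Integrating in $t'$ yields $W\le\kappa m^2/2$. Since $W'=-m$,

$$\int_{I'}R^2=2\int_0^\infty W\le\sqrt{2\kappa}\int_0^\infty\sqrt W\,m=\frac23\sqrt{2\kappa}\,W(0)^{3/2}\le\frac23\kappa\,W(0)\,m(0).$$

Here $m(0)=|I'|$ and $W(0)=|\int_{I'}R|\le\pi^2\kappa/2$, so the right side is at most $\pi^2\kappa^2|I'|/3$. Sum over these components. At most two other components meet $I$, and each contributes at most $\|R\|_\infty\pi^2\kappa/2$. □

*Proof of (b).* We first show that any real $\zeta$ supported in $I$, with $|\zeta|\le1$, satisfies

$$\frac1{2\pi}\int_{|\xi|\ge1}\frac{|\hat\zeta(\xi)|^2}{\xi^2}\,d\xi\le\frac{\pi^2}{12}(T+\pi). \tag{14}$$

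On $[0,\pi]$, put $w(t)=(\pi-t)/2-(\pi^2/12)\sin t$. Direct integration gives $\int_0^\pi w=\pi^2/12$, $\int_0^\pi tw=0$, and

$$V(\xi):=\int_0^\pi w(t)\cos(\xi t)\,dt=\frac{\sin^2(\pi\xi/2)}{\xi^2}+\frac{\pi^2}6\,\frac{\cos^2(\pi\xi/2)}{\xi^2-1}.$$

For $|\xi|>1$ this is at least $\xi^{-2}$. For $|\xi|<1$, the first term is at least $(\pi^2/4)(1-\xi^2)$, because $\sin z/z\ge1-z^2/6$. The product formula for the cosine gives $0\le\cos(\pi\xi/2)\le1-\xi^2$ there. Thus $V\ge0$ everywhere.

Let $\rho(t)=\int\zeta(z)\zeta(z+t)\,dz$ and $d=T+\pi-\rho$. By Plancherel's theorem, the left side of (14) is at most

$$\frac1{2\pi}\int V|\hat\zeta|^2=\int_0^\pi w\rho=\frac{\pi^2}{12}(T+\pi)-\int_0^\pi wd.$$

It remains to show that $\int_0^\pi wd\ge0$. The inequality $z_1z_2+z_2z_3-z_1z_3\le1$ holds on $[-1,1]^3$, as one checks at the vertices. Apply it to $\zeta(z),\zeta(z+t),\zeta(z+t+t')$, where $t,t'\ge0$ and $t+t'\le\pi$. The left side vanishes for $z$ outside an interval of length $T+\pi$, so integration gives $d(t+t')\le d(t)+d(t')$.

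Averaging this inequality gives $td(t)\le2\int_0^td$, so $\bar d(t)=t^{-2}\int_0^td$ is nonincreasing on $(0,\pi]$. The function $-w'=1/2+(\pi^2/12)\cos t$ changes sign once, from positive to negative, at some $t_0$. Also $w(\pi)=0$, so $\int_0^\pi(-w')t^2=2\int_0^\pi tw=0$. Integration by parts now gives

$$\int_0^\pi wd=\int_0^\pi(-w'(t))\,t^2\,[\bar d(t)-\bar d(t_0)]\,dt\ge0,$$

which proves (14).

Take $\zeta=\mathbf 1_I\operatorname{sgn}D$ and $H=J_\gamma*\zeta$. We have $|\hat J_\gamma(\xi)|\le|\xi|^{-1}\mathbf 1\{|\xi|\ge\gamma\}$. Applying (14) to $\zeta(\cdot/\gamma)$, whose support lies in an interval of length $\gamma T$, gives $\|H\|_2^2\le\pi^2(\gamma T+\pi)/(12\gamma^3)$. Moreover, $\int_{\mathbb R\setminus I}|H|\le\int|tJ_\gamma(t)|\,dt$. Since $D=J_\gamma*R$,

$$\int_I|D|=-\int HR\le\int_IR^2+\tfrac14\|H\|_2^2+C_\gamma,$$

and (b) follows. □

## B FROM ACCURACY CURVES TO A SPECTRAL GAP

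Let $q$ and $q^\circ$ be $\varepsilon$-close from $N$, and let $r=q-q^\circ$. We may assume $M\ge3$, since $c_{1,2}=0$. Every $o(1)$ below is taken as $\varepsilon\to0$, uniformly in the profiles and widths. Put

$$\Omega=\frac{2L}\pi,\qquad u=u(y)=\tanh^2\frac y2,\qquad \phi(v)=\frac1{1-v}\int_v^1t^{N-1}r(t)\,dt,\qquad \Phi(y)=\operatorname{sgn}(y)\,\phi(u(y)).$$

Then $|\Phi|\le1$, and $du/dy=\sqrt u\,(1-u)$ for $y>0$.

**Lemma 2 (Approximate gap).** *For each test kernel $k$ there are $C_k,c_k>0$ such that, for every real $y_0$,*

$$\Big|\int k(t)\,\Phi(y_0+t/\Omega)\,dt\Big|\le C_k\,\varepsilon^{c_k}.$$

*Proof.* For an integer $j\ge0$, write $v^j=\sum_{i\ge j}v^i(1-v)$. Fubini's theorem gives

$$\Big|\int_0^1v^j\phi(v)\,dv\Big|=\Big|\sum_{i\ge j}\frac{A_{N+i+1}-A^\circ_{N+i+1}}{(i+1)(N+i+1)}\Big|\le\frac\varepsilon{j+1}. \tag{15}$$

The map $y(z)=\log\frac{1+z}{1-z}$ sends the unit disc conformally onto the strip $|\operatorname{Im}y|<\pi/2$, and $u(y(z))=z^2$. Define

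$$\psi(z)=\Omega\,k\big(\Omega(y(z)-y_0)\big)\,y'(z)=\sum_{m\ge0}\psi_mz^m.$$

The entire function $k$ decreases rapidly in each horizontal strip. With $d=\min(|1-z|,|1+z|)$, we therefore have $|\psi(z)|\le C'/\{d\log^2(20/d)\}$, where $C'$ depends on $k$, $\Omega$ and $y_0$. This majorant decreases in $d$, and $d\ge|\sin\arg z|$. Hence $\psi$ lies in the Hardy space $H^1$.

Hardy's inequality (Duren, 1970, Chapter 3) states that every $\psi\in H^1$ satisfies

$$\sum_{m\ge0}\frac{|\psi_m|}{m+1}\le\frac12\int_{|z|=1}|\psi|\,|dz|.$$

The integral in the lemma equals $\int_{-1}^1\psi(z)\operatorname{sgn}(z)\phi(z^2)\,dz$. With $z^m$ in place of $\psi$, it vanishes for even $m$, and by (15) it is at most $2\varepsilon/(m+1)$ in absolute value for odd $m$. Integrate $\psi(\rho z)$ term by term and let $\rho\uparrow1$, using the majorant for domination. This bounds the integral by

$$\varepsilon\int_{|z|=1}|\psi|\,|dz|=\varepsilon\int_{\mathbb R}\big(|k(t+iL)|+|k(t-iL)|\big)\,dt.$$

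Choose $\gamma<1$ with $\hat k$ supported in $[-\gamma,\gamma]$. Two integrations by parts in the Fourier inversion formula give $|k(t\pm iL)|\le C_k(1+L)^2e^{\gamma L}/(1+t^2)$. The bound is therefore $O_k((1+L)^2\varepsilon^{1-\gamma})$. □

**The relevant score range.** Let $s=M\log(1/u)$, and let $Y$ be the half-line $\{y>0:s\le3\log L\}$. On $Y$ we have

$$u^{-N}\le L^3,\qquad u\ge1/L,\qquad M(1-u)\le3\log L,\qquad y\ge2/\sqrt L.$$

Let $y_0\in Y$ and $u_0=u(y_0)$. Uniformly for $|y-y_0|\le L^{-2/3}$,

$$(u/u_0)^M=1+o(1),\qquad (1-u)/(1-u_0)=1+o(1). \tag{16}$$

Indeed, $(\log\sinh y)'\le1+1/y=O(\sqrt L)$ on this interval, so $\sinh y=(1+o(1))\sinh y_0$. It follows that $M(\log u)'=2M/\sinh y$ equals $(1+o(1))M(1-u_0)/\sqrt{u_0}=O(\sqrt L\log L)$. This proves the first estimate. The second follows from $|(\log(1-u))'|=\sqrt u\le1$.

For $y>0$, define $R(y)=\Omega\,u^{1/2-N}\Phi(y)$.

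**Lemma 3 (Local limits).** *For small $\varepsilon$, we have $|R|\le C$ on $Y$. Take any sequence of profiles, widths and points $y_0\in Y$ as above, with $\varepsilon\to0$. Along a subsequence, $r_0(t):=r(u(y_0+t/\Omega))$ converges weak-star in $L^\infty$ to some $r_*$, and $R(y_0+t/\Omega)$ converges locally uniformly to some $R_*$. The limit $R_*$ has the gap and satisfies $R_*'=-r_*$.*

*Proof.* Let $Z(t)=\Omega\,u_0^{1/2-N}\Phi(y_0+t/\Omega)$. Then $|Z|\le L^4$ on $\mathbb R$, and $Z(0)=R(y_0)$. For $y>0$, the derivative of $(1-u)\Phi$ is $-u^{N-1/2}(1-u)r(u)$. By (16),

$$Z(t)=Z(0)-\int_0^tr_0+o\big(|Z(0)|+|t|\big)\qquad\text{for }|t|\le L^{1/4}. \tag{17}$$

Lemma 2 gives $\int kZ=o(1)$ for each test kernel $k$. The range $|t|>L^{1/4}$ contributes $o(1)$ to this integral, because $k$ decreases rapidly. Taking $k=k_{1/2}$, which has integral one, and inserting (17), we obtain $(1+o(1))Z(0)=O(1)$. Thus $|R|\le C$ on $Y$, and $|Z(t)|\le C(1+|t|)$ for $|t|\le L^{1/4}$.

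Pass to a subsequence along which $Z(0)$ converges and $r_0$ converges weak-star. By (17), $Z$ converges locally uniformly to a primitive $R_*$ of $-r_*$. Dominated convergence gives $\int kR_*=0$ for every test kernel. Finally, $R(y_0+t/\Omega)=(1+o(1))Z(t)$ by (16). □

**Averaging over blocks.** Let $\mu$ be the probability measure on $y>0$ with density

$$\mu(y)=\tfrac12M(M^2-1)\,u^{M-3/2}(1-u)^3.$$

Under $\mu$, the variable $u$ has the Beta$(M-1,3)$ law, and the density of $s$ is at most $\frac12s^2e^{-s/2}$. In particular, $\mu(Y)=1-o(1)$.

Fix $T>0$, and call an interval of length $T/\Omega$ in $Y$ a *block*. By (16), the density of $\mu$ varies by a factor $1+o(1)$ on each block. When a uniformly bounded function is integrated against $\mu$ over disjoint blocks, we may therefore replace it by its Lebesgue mean on each block, with total error $o(1)$. To bound those means uniformly up to $o(1)$, it suffices to bound them for all the limits in Lemma 3. A sequence of blocks violating the bound by a fixed amount would produce a limit that violates it.

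**The remainder in the new coordinate.** By definition, $b_r(u)=(u^{-N}-1)a_r(1)-Nu^{-N}(1-u)\phi(u)$. Here $|a_r(1)|\le\varepsilon$, and $u^{-N}-1\le L^3N(1-u)$ on $Y$. Therefore

$$b_r(u)=-\frac{N(1-u)}{\Omega\sqrt u}\big[R(y)+O(L^4\varepsilon)\big]\qquad\text{on }Y. \tag{18}$$

For any $p$ with $|p|\le1$, splitting the integral for $a_p(1)$ at $u$ gives

$$|b_p(u)|\le2(1-u^N)\le2N(1-u)\le2Ns/M. \tag{19}$$

From now on let $p=q+q^\circ-1$, so that $|p|\le1-|r|$ and

$$\mathcal E[q]-\mathcal E[q^\circ]=M\int_0^1u^{M-1}b_r\,b_p\,du. \tag{20}$$

By (19), the part of this integral outside $Y$ contributes $O\big(L^2\int_{3\log L}^\infty s^2e^{-s}\,ds\big)=o(1)$ to $\theta$.

## C PROOFS OF THE TURNOVER LAWS

**Proof of Theorem 1(b).** Take $q^\circ\equiv\ell$ and define $\theta$ by (7). Then $\theta\ge0$, and Proposition 2 gives the first inequality in (10). Since $b_p=b_r$, equations (18) and (20) yield

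$$\theta=\frac3{\pi^2}\int_YR^2\,d\mu+o(1). \tag{21}$$

Consider a limit in Lemma 3, passing to a further subsequence so that $\ell\to\ell_*$. Since $-\ell\le r\le1-\ell$, the limit satisfies $\ell_*-1\le R_*'\le\ell_*$. By Lemma 1(a), every block mean of $R^2$ is therefore at most $\pi^2\kappa^2/3+C/T+o(1)$. Partitioning $Y$ into blocks gives $\theta\le\kappa^2+C/T+o(1)$. Let $\varepsilon\to0$ and then $T\to\infty$. □

**Proof of Theorem 1(a).** If $A_N\to\ell$, part (b) gives (9), so both doubling flows converge.

Conversely, suppose that $2g_{N,2N}\to c$. By (6) and (3), $A(2t)-A(t)^2\to c$ as $t\to\infty$ through the reals. Fix $t\in[1,2]$ and let $z_j=A(2^jt)$. Then $z_{j+1}=z_j^2+c+o(1)$. The map $z\mapsto z^2+c$ is continuous and increasing on $[0,1]$, so $\liminf z_j$ and $\limsup z_j$ are both fixed points of it.

If they differed, any $m$ strictly between them would satisfy $m^2+c<m$. For large $j$, the inequality $z_j\le m$ would then imply $z_{j+1}\le m$, which is incompatible with $\liminf z_j<m<\limsup z_j$. Hence $z_j$ converges to one of at most two fixed points.

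By (3), the functions $t\mapsto A(2^jt)$ are 1-Lipschitz on $[1,2]$. They therefore converge uniformly to a continuous function. It takes at most two values, so it is constant, and $A_N$ converges. For corruption, replace $q$ with $1-q$. □

**Proof of Theorem 1(c).** Put $\omega=(2/\pi)(L+L^{2/3})$ and $\chi(y)=\operatorname{erf}(L^{1/4}y)$, and define

$$q(u(y))=\ell+\chi(y)\,\sigma(\omega y)\qquad(y>0).$$

This is a profile, because $0\le\chi\le1$ for $y>0$.

We first bound its accuracy curve. For real $y$ and $0\le\tau<\pi/2$, let $\rho=1/(\cosh y+\cos\tau)$, which lies between $e^{-|y|}/2$ and $2e^{-|y|}$. Then $|u(y+i\tau)|=1-2\rho\cos\tau$, and

$$|(u^n)'(y+i\tau)|=2n\rho\,(1-2\rho\cos\tau)^{n-1/2}\le4ne^{-|y|}\exp\big(-\tfrac12ne^{-|y|}\cos\tau\big). \tag{22}$$

The integral of the right side over $y\in\mathbb R$ is at most $16/\cos\tau$ for every $n\ge1$.

The Fourier series $\sigma(t)=\sum_{j\ge1}\sigma_j\cos jt$ has bounded partial sums, and $\sigma_j=2\sin(\pi j\ell)/(\pi j)$ satisfies $|\sigma_j|\le1/j$. Since $(u^n)'$ and $\chi$ are odd,

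$$A_n-\ell=\frac12\sum_{j\ge1}\sigma_j\int_{\mathbb R}(u^n)'(y)\,\chi(y)\,e^{ij\omega y}\,dy.$$

Shift each contour to height $\tau=\pi/2-1/L$, as (22) permits. On this strip $|\chi|\le e^{C\sqrt L}$, because $|\operatorname{erf}(z+it)|\le1+2|t|e^{t^2}$ for real $z,t$. Also $\omega\tau=L+L^{2/3}-O(1)$. For small $\varepsilon$ and all $n\ge1$, it follows that

$$|A_n-\ell|\le CL\exp\big(C\sqrt L-L-L^{2/3}\big)\le\varepsilon.$$

It remains to evaluate (21). If $y<L^{-1/8}$, then $s\ge\frac14\log L$, so this range has $\mu$-measure $o(1)$. Around points $y_0\ge L^{-1/8}$ we have $\chi\to1$, and $\omega/\Omega\to1$. Every limit $r_*$ at such points is thus a translate of $\sigma$, taken at the limiting value of $\ell$. The primitive $R_*$ is periodic, and the gap forces its mean to vanish. It is therefore a translate of $\Lambda$. By (13), with $T=2\pi$ the block means of $R^2$ in this range are uniformly $\pi^2\kappa^2/3+o(1)$. Hence $\theta=\kappa^2+o(1)$. □

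**Proof of Corollary 1.** Take $\varepsilon=\max\{N^{-\beta},\sup_{n\ge N}|A_n-\ell|\}$. Then $L\sim\beta\log N$ and $\sqrt\varepsilon\log^2N\to0$, while $c_{N,M_N}\to\pi^4(\lambda-2)/(12\lambda^2)$. Theorem 1(b) gives the first claim.

For the second, let $q(u(y))=\ell+\sigma(\beta y^2/\pi)$, which takes only the values 0 and 1. Then

$$A_n-\ell=\sum_{j\ge1}\sigma_j\operatorname{Re}\int_1^\infty(u^n)'(y)\,e^{ij\beta y^2/\pi}\,dy+O\big(u(1)^n\big).$$

Fix $\tau\in(0,\pi/2)$ and put $\alpha=2\beta\tau/\pi$. Move each contour to the segment $[1,1+i\tau]$ followed by the horizontal ray from $1+i\tau$.

On the segment, the bound (22) is exponentially small in $n$, and the modulus of the exponential factor has integral at most $\pi/(2j\beta)$. Since $|\sigma_j|\le1/j$, the sum of these contributions is exponentially small. On the ray, the moduli of the exponential factors sum to $\sum_je^{-j\alpha y}=O_\alpha(e^{-\alpha y})$. Integration against (22) gives $O_{\beta,\tau}(n^{-\alpha})$. As $\tau$ was arbitrary, $|A_n-\ell|\le n^{-\beta+o(1)}$.

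For fixed $S>1$, the range $1/S\le s\le S$ has $y_0=\log N+O_{S,\lambda}(1)$. There, locally uniformly in $t$,

$$\beta(y_0+t/\Omega)^2/\pi=\beta y_0^2/\pi+t+o(1).$$

Every limit $r_*$ in this range is again a translate of $\sigma$, so the block means of $R^2$ with $T=2\pi$ tend to $\pi^2\kappa^2/3$. The $\mu$-measure of the complementary range tends to zero as $S\to\infty$, uniformly in the widths. Thus (21) gives $\theta\to\kappa^2$. □

**Proof of Theorem 2.** Sharpness follows from Theorem 1(c) with $\ell=1/2$. By Proposition 2, it remains to show that $|\theta|\le1/16+o(1)$.

Put $B(y)=\sqrt u\,b_p(u)/\{N(1-u)\}$, so that $|B|\le2\sqrt u$ by (19). Equations (18) and (20) give

$$\theta=-\frac{3\Omega}{\pi^2}\int_YRB\,d\mu+o(1). \tag{23}$$

We remove the factor $\Omega$ by integrating by parts. Define

$$\Psi(y)=\int J_{1/2}(t)\,\Phi(y-t/\Omega)\,dt,\qquad D(y)=\Omega\,u^{1/2-N}\Psi(y).$$

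Lemma 2 gives $\Psi'=\Omega\{\Phi+O(\varepsilon^c)\}$ for an absolute $c>0$. Hence $R=u^{1/2-N}\Psi'+O(L^4\varepsilon^c)$ on $Y$. With $Z$ as in the proof of Lemma 3, we have $D(y_0+t/\Omega)=(1+o(1))(J_{1/2}*Z)(t)$ for bounded $t$. The bounds on $Z$ obtained there show that $|D|\le C$ on $Y$. They also show that $D(y_0+t/\Omega)$ converges locally uniformly, along the same subsequences, to $D_*=J_{1/2}*R_*$.

Let $w=u^{1/2-N}\mu(y)$, which is a constant multiple of $u^{K-1}(1-u)^3$. Using $db_p/du=N(p-a_p)/u$, we find

$$\frac1w\,\frac{d(wB)}{dy}=p+\nu,\qquad \nu=-a_p+B\Big[\big(K-\tfrac12\big)\frac{1-u}{\sqrt u}-2\sqrt u\Big]. \tag{24}$$

Integration by parts in (23) produces the boundary term $D(y)B(y)\mu(y)$, which is $O(s^3e^{-s/2})$. This vanishes as $y\to\infty$ and is $o(1)$ at the endpoint of $Y$. Therefore

$$\theta=\frac3{\pi^2}\int_YD\,(p+\nu)\,d\mu+o(1). \tag{25}$$

We next show that $\int_YD\nu\,d\mu=o(1)$. Since $|\nu|\le5+2s$, the range $s>S$ contributes an amount that tends to zero uniformly as $S\to\infty$. On $s\le S$ we have $u\ge e^{-S}$ and $M(1-u)\le S$. There $da_p/dy=N(1-u)(p-a_p)/\sqrt u$ and $B'=p+\nu-Bw'/w$ are $O_S(1)$, as are the bracket in (24) and its derivative. Hence $\nu$ varies by $o(1)$ on each block in this range. Each block mean of $D$ is $O(1/T)+o(1)$, because $D_*$ has a primitive bounded by $C$. Letting $\varepsilon\to0$, then $T\to\infty$, and then $S\to\infty$ proves the claim.

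Finally, $|Dp|\le|D|(1-|r|)\le|D|-Dr$. In each limit $D_*''=-r_*$, so integration by parts and Lemma 1(b) give

$$\int_0^T(|D_*|-D_*r_*)=\int_0^T(|D_*|-R_*^2)+O(1)\le\frac{\pi^2T}{48\gamma^2}+C_\gamma.$$

Averaging over blocks in (25) yields $|\theta|\le1/(16\gamma^2)+C_\gamma/T+o(1)$. Let $\varepsilon\to0$, then $T\to\infty$, and then $\gamma\uparrow1$. □
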